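# Variable Learning Rates and the Learnable Equilibria of Generic Two- and Three-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in multiagent learning is which equilibria can attract agents who only ever adjust their strategies in their own favor. Call an equilibrium *learnable* if it is locally asymptotically stable under some such dynamics. A regular equilibrium must have index +1 to be learnable, and Hofbauer (2000) proposed that in generic games this is also sufficient. We prove that it is sufficient in almost every game with two or three players, and that it is not sufficient on an open set of four-player games. For two players, a smooth form of the WoLF ("Win or Learn Fast") rule of Bowling and Veloso (2001a) is enough. In almost every two-player general-sum game of any size, each learnable equilibrium is locally stabilized by infinitesimal gradient ascent with a WoLF learning rate, provided the gradients are taken in suitable fixed inner products.

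## 1. Introduction

When several agents learn at once, each one changes the problem that the others are solving. Steps that are individually sensible may then carry play away from an equilibrium, even from very close by. An equilibrium that no such process can stabilize is a doubtful prediction of play and a poor target for a learning algorithm. We would like to know which equilibria these are.

One line of work studies particular algorithms. Singh, Kearns, and Mansour (2000) showed that gradient ascent can orbit a mixed equilibrium forever. Bowling and Veloso (2001a) removed the orbit by having each player learn slowly when winning and quickly when losing. Their theorem covers two players with two actions each, as do the convergence analyses of several successors (Bowling, 2004; Abdallah & Lesser, 2008). Higher-order gradient dynamics can stabilize equilibria of larger games (Toonsi & Shamma, 2023), but they allow a player to move against its own gradient.

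A second line studies all *myopic* dynamics together, meaning those in which no player moves against its gradient (Swinkels, 1993). Every regular equilibrium has an index, +1 or −1, and only index +1 is compatible with asymptotic stability (Demichelis & Ritzberger, 2003). Hofbauer (2000) proposed the converse for generic games. The closest result to ours is that of Du (2026), who proves the converse for generic symmetric two-player games played within a single population. Separate players bring a new obstacle. At a completely mixed regular equilibrium of a two-player game, the linearization of any differentiable myopic dynamics has trace zero (Section 6.1). Stability must therefore come from nonlinear terms.

In this paper we show that the WoLF learning rate supplies these terms. For two players, we determine when a change of inner products turns gradient ascent into a system of oscillators, and we prove that one variable rate per player damps all of them. With this as a base case, we prove Hofbauer's characterization for almost every three-player game. We then refute it for four players. All of our convergence results are local and in continuous time.

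Section 2 gives the background and Section 3 defines the learning rule. Section 4 treats two players and Section 5 treats more. Section 6 discusses the scope of the results, including stochastic games.

## 2. Gradient Ascent

### 2.1 Repeated Games and the Index

Finitely many players repeatedly play a finite game. A profile $z=(z_i)$ of mixed strategies lies in a product of simplices $\Theta$, and player $i$ has expected payoff $V_i(z)$. We write $\nabla_iV_i$ for its gradient with respect to $z_i$. "Almost every game" means all payoffs outside a Lebesgue null set, for fixed numbers of players and actions.

Fix a Nash equilibrium $z^*$. Its *face* is the set of profiles that use only the actions used at $z^*$. Let $T_i$ be the space of directions available to player $i$ within the face. Put $d_i=\dim T_i$ and $T=\bigoplus_iT_i$. Player $i$ *randomizes* if $d_i\ge1$.

Let $g_i(z)$ be the restriction of $\nabla_iV_i(z)$ to $T_i$. In coordinates,

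$$g(z^*+\zeta)=J\zeta+O(|\zeta|^2),\qquad \zeta\in T.$$

The diagonal blocks $J_{ii}$ are zero, because $V_i$ is linear in $z_i$.

The equilibrium is *regular* if every unused action earns strictly less than the equilibrium payoff and $J$ is invertible. Its *index* is then the sign of $\det(-J)$, taken to be +1 when $T=\{0\}$. A change of bases replaces $J$ by $U^\top JU$ and so preserves the index. Almost every game has finitely many equilibria, all regular (Harsanyi, 1973). Their indices sum to +1 (Shapley, 1974; Ritzberger, 1994).

### 2.2 Learning Dynamics

A *myopic dynamics* is an equation $\dot z=f(z)$, where $f$ is Lipschitz, never points out of $\Theta$, and satisfies

$$f_i(z)\cdot\nabla_iV_i(z)\ge0\quad\text{for every player } i \text{ and every } z.$$

An equilibrium is *learnable* if it is asymptotically stable under some myopic dynamics. That is, trajectories starting close enough stay close and converge to it.

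Gradient ascent is the main example. It depends on an inner product on the directions of each player's simplex, or equivalently on a linear parameterization of that player's strategies. Given such inner products, let

$$\hat z_i=\arg\max_{z_i'}\Big\{z_i'\cdot\nabla_iV_i(z)-\tfrac12\|z_i'-z_i\|_i^2\Big\},$$

where $z'_i$ ranges over the simplex. This is a projected gradient step. With learning rates $\ell^i(t)\in[\ell_{\min},\ell_{\max}]\subset(0,\infty)$, the players follow

$$\dot z_i=\ell^i\,(\hat z_i-z_i).\tag{1}$$

This treatment of the boundary is the target projection dynamic (Tsakas & Voorneveld, 2009). The step is Lipschitz in $z$ and points strictly uphill whenever it is nonzero. The rest points of (1) are the Nash equilibria.

Write $z_i-z_i^*=\zeta_i+\nu_i$, with $\zeta_i\in T_i$ and $\nu_i$ orthogonal to $T_i$ in player $i$'s inner product. Let $P_i^{-1}$ be the matrix of that inner product on $T_i$.

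**Lemma 1** *Near a regular equilibrium, $\hat z_i=z_i^*+\zeta_i+P_ig_i(z)$. So (1) reads $\dot\zeta_i=\ell^iP_ig_i(z)$ and $\dot\nu_i=-\ell^i\nu_i$.*

**Proof.** The stated point is the maximizer over $z_i^*+T_i$. At $z=z^*$ it gives positive probability to every used action, and it satisfies the optimality inequalities for the unused actions strictly. Both properties persist nearby, so it is also the maximizer over the simplex. □

On the face near $z^*$, then, (1) is ordinary infinitesimal gradient ascent.

### 2.3 The Index Condition

**Theorem 1** (Demichelis & Ritzberger, 2003) *A learnable regular equilibrium has index +1.*

We include a proof because we do not require the rest points of $f$ to be equilibria. It uses the standard properties of the fixed point index (Granas & Dugundji, 2003).

**Proof.** Let $\Phi_t$ be the flow, and let $\Omega$ be a small closed ball of $\Theta$ about $z^*$ inside the basin of attraction. For $t>0$ the only fixed point of $\Phi_t$ in $\Omega$ is $z^*$. For large $t$ the convex set $\Omega$ is mapped into its interior relative to $\Theta$, so this fixed point has index +1. By homotopy it has index +1 for all $t>0$.

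Take $t$ so small that $(\Phi_t(z)-z)\cdot f(z)>0$ on the boundary of $\Omega$ relative to $\Theta$. Let $\Pi$ be Euclidean projection onto $\Theta$, and consider the maps

$$z\mapsto\Pi(z+v_\lambda),\qquad v_\lambda=(1-\lambda)(\Phi_t(z)-z)+\lambda\,(\nabla_iV_i(z))_i,\qquad 0\le\lambda\le1 .$$

At a fixed point, $v_\lambda$ lies in the normal cone of $\Theta$, so $v_\lambda\cdot f(z)\le0$. For $\lambda<1$ this is impossible on the boundary of $\Omega$, since $f$ is myopic.

For $\lambda=1$, Lemma 1 shows that the map takes values in the face, where it equals $\zeta\mapsto\zeta+g(z^*+\zeta)$. Its only fixed point in $\Omega$ is $z^*$, with index $\operatorname{sgn}\det(-J)$. By homotopy this sign is +1. □

## 3. A Smooth WoLF Rule

Now let there be two players, row and column, with strategies $x$ and $y$. Each compares its current strategy with a reference strategy, $\bar x$ or $\bar y$. The *winning margins* are

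$$m^r=V_r(x,y)-V_r(\bar x,y),\qquad m^c=V_c(x,y)-V_c(x,\bar y).$$

A *rate function* is a nonincreasing $C^2$ function $\phi:\mathbb R\to[\ell_{\min},\ell_{\max}]$ with $\phi(0)=1$ and $\kappa:=-\phi'(0)>0$. Its range may be arbitrarily narrow. *WoLF gradient ascent* is (1) with

$$\ell^r=\phi(m^r),\qquad \ell^c=\phi(m^c).$$

This replaces the two-valued switch of Bowling and Veloso by a smooth one. We consider two references.

- The *equilibrium reference* is $(\bar x,\bar y)=z^*$, as in Bowling and Veloso (2001a). The result is a myopic dynamics.
- The *average reference* follows $\dot{\bar x}=\beta(x-\bar x)$ and $\dot{\bar y}=\beta(y-\bar y)$ for some $\beta>0$. It is a discounted version of the average policy in Bowling and Veloso (2001b). A player needs to know neither the equilibrium nor the other's payoffs. Here stability refers to the state $(x,y,\bar x,\bar y)$.

## 4. Analysis of Two-Player Games

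Write $\zeta=(\xi,\eta)$. At a regular equilibrium,

$$J=\begin{bmatrix}0&A\\B^\top&0\end{bmatrix},$$

where $A$ and $B$ are the payoff matrices restricted to $T_r\times T_c$. They are square and invertible, say $n\times n$, and the index is $\operatorname{sgn}\det(-AB^\top)$. We say that $z^*$ is of *potential type* if $n\ge1$ and $B=cA$ for some $c>0$.

Put $P=P_r$, $Q=P_c$ and $s=\|\nu_r\|_r+\|\nu_c\|_c$. Lemma 1 gives

$$\dot\xi=\ell^rPA\eta+O(s),\qquad \dot\eta=\ell^cQB^\top\xi+O(s),\qquad \dot s\le-\ell_{\min}s.\tag{2}$$

The relevant matrix is $M=PAQB^\top$. We call $z^*$ *elliptic* if $M$ has $n$ distinct negative eigenvalues $-\omega_j^2$, with $\omega_j>0$. It is also *nonresonant* if

$$2\omega_j\ne|\omega_k\pm\omega_l|\quad\text{for all } j \text{ and all } k\neq l .$$

Both conditions hold vacuously when $n=0$.

**Theorem 2** *Let $z^*$ be a regular equilibrium of a two-player general-sum game.*

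*(a) Fix the inner products. If $z^*$ is not elliptic, then no choice of learning rates makes it asymptotically stable. If it is elliptic and nonresonant, then it is asymptotically stable under WoLF gradient ascent, for every rate function and either reference, and the distance to it is $O(t^{-1/2})$.*

*(b) The inner products that make $z^*$ elliptic and nonresonant form an open set. This set is nonempty if and only if $z^*$ has index +1 and is not of potential type.*

We take the two cases of part (a) in turn and then choose the inner products.

### 4.1 The Equilibrium Is Not Elliptic

**Lemma 2** *If $z^*$ is not elliptic, there are starting points arbitrarily close to it from which no trajectory of (2) converges to it, whatever the learning rates.*

**Proof.** Start on the face, so that $s=0$ throughout. With $\chi=PA\eta$ we have $\dot\xi=\ell^r\chi$ and $\dot\chi=\ell^cM\xi$. It suffices to find a quadratic form that is positive somewhere and never decreases.

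Suppose $M$ has an eigenvalue $\lambda>0$, with left eigenvector $v$. Put $p=v\cdot\xi$ and $q=v\cdot\chi$. Then $\frac{d}{dt}(pq)=\ell^rq^2+\ell^c\lambda p^2\ge0$.

Otherwise, since $M$ is invertible, it has a nonreal or a repeated eigenvalue. There is then a real $2\times n$ matrix $Y$ of rank two with $YM=NY$, where $(\operatorname{tr}N)^2\le4\det N$. Put $p=Y\xi$ and $q=Y\chi$. Then

$$\tfrac{d}{dt}\det(p,q)=\ell^c\det(p,Np).$$

The quadratic form $\det(p,Np)$ has discriminant $(\operatorname{tr}N)^2-4\det N\le0$, so it does not change sign. One of $\pm\det(p,q)$ is the required form. □

### 4.2 The Equilibrium Is Elliptic

Let $Mu_j=-\omega_j^2u_j$ and put $w_j=\omega_j(PA)^{-1}u_j$. Then

$$PAw_j=\omega_ju_j,\qquad QB^\top u_j=-\omega_jw_j.\tag{3}$$

Writing $\xi=\sum p_ju_j$ and $\eta=\sum q_jw_j$ turns (2) into

$$\dot p_j=\ell^r\omega_jq_j+O(s),\qquad \dot q_j=-\ell^c\omega_jp_j+O(s).$$

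Define

$$\rho_j^2=p_j^2+q_j^2,\qquad \rho^2=\sum_j\rho_j^2,\qquad E=\tfrac12\rho^2,\qquad \Sigma=\sum_j\omega_jp_jq_j .$$

Then

$$\dot E=(\ell^r-\ell^c)\Sigma+O(\rho s).\tag{4}$$

The *free motion* is the motion with $\ell^r=\ell^c=1$ and $s=0$. Along it, $p_j=\rho_j\sin\theta_j$ and $q_j=\rho_j\cos\theta_j$, with $\rho_j$ constant and $\dot\theta_j=\omega_j$.

Feedback through $\Sigma$ itself would be damping control in the sense of Jurdjevic and Quinn (1978). In a general-sum game the margins need not follow the sign of $\Sigma$, so WoLF can increase $E$. We use the classical method of averaging to show that it decreases $E$ over time.

**Lemma 3** *Let $F$ be a homogeneous quartic polynomial in $(p,q)$, and let $\bar F$ be its time average along the free motion. There is a homogeneous quartic $\Gamma$ whose derivative along the free motion is $F-\bar F$.*

**Proof.** Expand $F$ in monomials in the variables $q_j\pm ip_j$. Differentiation multiplies each monomial by an imaginary constant, and the monomials with constant zero make up $\bar F$. Divide each remaining term by its constant and take the real part of the sum. □

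**Lemma 4** *An elliptic, nonresonant equilibrium is asymptotically stable under WoLF gradient ascent, and the distance to it is $O(t^{-1/2})$.*

**Proof.** We treat the equilibrium reference as the case $\beta=0$.

*The margins.* Put $\gamma_j=\omega_j^2/(\omega_j^2+\beta^2)$ and

$$a_j=\gamma_j\Big(p_j+\frac{\beta}{\omega_j}q_j\Big),\qquad b_j=\gamma_j\Big(q_j-\frac{\beta}{\omega_j}p_j\Big).$$

Along the free motion, $\dot a_j=\dot p_j-\beta a_j$ and $\dot b_j=\dot q_j-\beta b_j$. These are the equations obeyed by $x-\bar x$ and $y-\bar y$. Define the discrepancy

$$e=\Big(x-\bar x-\sum a_ju_j,\;\; y-\bar y-\sum b_jw_j\Big).$$

By (3), the margins differ by $O(|e|+\rho s)$ from

$$m_0^r=\sum_{k,l}G_{kl}\,\omega_l\,a_kq_l,\qquad m_0^c=-\sum_{k,l}G'_{kl}\,\omega_l\,b_kp_l,$$

where $G_{kl}=u_k^\top P^{-1}u_l$ and $G'_{kl}=w_k^\top Q^{-1}w_l$. The essential point is that $G$ and $G'$ are Gram matrices, so their diagonal entries are positive in every game.

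The rates differ from 1 by $O(\rho^2+|e|+\rho s)$, and therefore

$$\dot e=-\beta e+O(\rho^3+\rho|e|+s).\tag{5}$$

*The average effect.* Let $F=(m_0^r-m_0^c)\Sigma$. From (4),

$$\dot E=-\kappa F+O(\rho^6+\rho^2|e|+\rho s).$$

Along the free motion, $\Sigma=\frac12\sum_j\omega_j\rho_j^2\sin2\theta_j$. The terms of $m_0^r-m_0^c$ with $k\ne l$ have frequencies $|\omega_k\pm\omega_l|$. By nonresonance their products with $\Sigma$ average to zero. So do $p_k^2\Sigma$ and $q_k^2\Sigma$. Since $p_kq_k\Sigma$ averages to $\omega_k\rho_k^4/8$, we obtain

$$\bar F=\frac18\sum_k\gamma_k(G_{kk}+G'_{kk})\,\omega_k^2\rho_k^4 .$$

With $\Gamma$ from Lemma 3, there are thus constants $c,C>0$ such that near the equilibrium

$$\tfrac{d}{dt}(E+\kappa\Gamma)\le-c\rho^4+C(\rho^6+\rho^2|e|+\rho s).\tag{6}$$

*A Lyapunov function.* Let $L=E+\kappa\Gamma+K|e|^2+s$. If $\beta=0$, then $e=(\nu_r,\nu_c)=O(s)$ and we take $K=0$. If $\beta>0$, choose $K$ so that

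$$C\rho^2|e|\le\tfrac c2\rho^4+K\beta|e|^2.$$

Combine (2), (5) and (6). All remaining error terms are $o(\rho^4+K|e|^2+s)$. Near the equilibrium $L$ is comparable to $\rho^2+K|e|^2+s$, and

$$\dot L\le-c'(\rho^4+K|e|^2+s)\le-c''L^2$$

for some $c',c''>0$. This gives asymptotic stability and $L=O(1/t)$. □

### 4.3 Making the Equilibrium Elliptic

We use the following theorem of Sourour (1986). *Let $X$ be a real invertible $n\times n$ matrix that is not a multiple of the identity. Let $\lambda_j,\mu_j$ be real numbers with $\prod_j\lambda_j\mu_j=\det X$. Then $X$ is a product of two real matrices with eigenvalues $\lambda_1,\dots,\lambda_n$ and $\mu_1,\dots,\mu_n$ respectively.* The case of positive eigenvalues is closely related to Ballantine's (1968) work on products of positive definite matrices.

**Lemma 5** *Part (b) of Theorem 2 holds.*

**Proof.** Simple real eigenvalues remain simple and real under perturbation and vary continuously, so the set is open.

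If $z^*$ is elliptic then $\det(-M)>0$, so the index is +1. If $B=cA$ with $c>0$, then $M=cP(AQA^\top)$ is a product of two positive definite matrices and has positive eigenvalues. Both conditions are therefore necessary.

Now assume both conditions, with $n\ge1$. The matrix $-BA^{-1}$ has positive determinant and is not a negative multiple of the identity. It is therefore a product $XZ$ of two diagonalizable matrices with positive eigenvalues. This is trivial for a positive multiple of the identity. Otherwise it is Sourour's theorem, applied to two lists of distinct positive numbers.

So $-B=XAY$, where $Y=A^{-1}ZA$. Write $X=U^{-\top}\Lambda U^\top$ and $Y=W\Lambda'W^{-1}$, with $\Lambda$ and $\Lambda'$ positive and diagonal. Setting $\tilde A=U^\top AW$, we get

$$U^\top BW=-\Lambda\tilde A\Lambda' .$$

In these bases the interaction is zero-sum up to a positive weight on each coordinate.

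Let $D=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$, and choose inner products with

$$P=U\Lambda^{-1}DU^\top,\qquad Q=WW^\top .$$

Then $U^{-1}MU=-\Lambda^{-1}DH\Lambda$, where $H=\tilde A\Lambda'\tilde A^\top$ is positive definite. Hence $-M$ is similar to the symmetric matrix $D^{1/2}HD^{1/2}$. By the min-max principle, its $j$th largest eigenvalue lies between $\lambda_{\min}(H)\varepsilon^j$ and $\lambda_{\max}(H)\varepsilon^j$.

For small $\varepsilon$ we get $\omega_j>4\omega_{j+1}$ for all $j$. If $k<l$, then $\omega_k\pm\omega_l$ lies between $\frac34\omega_k$ and $\frac54\omega_k$, and no $2\omega_j$ lies in this interval. So $z^*$ is elliptic and nonresonant. □

Theorem 2 follows from Lemmas 2, 4 and 5. It has three consequences.

**Corollary 1** *In almost every two-player game, the following are equivalent for an equilibrium:*

- *it is learnable;*
- *it has index +1;*
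- *WoLF gradient ascent makes it asymptotically stable for a nonempty open set of inner products.*

**Proof.** For $n=1$, potential type implies index −1. For $n\ge2$, the games in which $B$ is proportional to $A$ on some face form a null set. Now apply Theorems 1 and 2. □

**Corollary 2** *In every two-player game, a completely mixed regular equilibrium is learnable if and only if it has index +1 and is not of potential type.*

**Proof.** It remains only to exclude potential type. If $B=cA$ with $c>0$, every myopic dynamics satisfies

$$\tfrac{d}{dt}\,\xi^\top A\eta=\dot\xi^\top A\eta+c^{-1}\xi^\top B\dot\eta\ge0.$$

No trajectory starting with $\xi^\top A\eta>0$ can converge to $z^*$. □

**Corollary 3** *Fix the inner products. In almost every two-player game, WoLF stabilizes every equilibrium that any rule for the learning rates can stabilize.*

**Proof.** Resonance makes the product

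$$\prod_j\prod_{k<l}\big[(4\omega_j^2-\omega_k^2-\omega_l^2)^2-4\omega_k^2\omega_l^2\big]$$

vanish. This is a nonzero symmetric polynomial in the eigenvalues of $M$. Since $M$ can be any matrix, on each face it is a nonzero polynomial in the payoffs. Outside its zero set, Theorem 2(a) decides every regular equilibrium. □

## 5. Analysis of Games with More Players

**Theorem 3** *(a) In almost every finite game, an equilibrium at which at most three players randomize is learnable if and only if it has index +1. A single myopic dynamics, whose rest points are exactly the Nash equilibria, stabilizes all such equilibria of index +1.*

*(b) There is a nonempty open set of four-player games with a regular equilibrium of index +1 that is not learnable.*

In particular, part (a) covers every equilibrium of almost every three-player game. We first reduce it to a property of $J$, and then prove that property by induction on the dimension.

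### 5.1 Guides

A *guide* for $J$ is a $C^1$ function $L$ on $T$ with the following properties. It is positive away from 0, and $L(t\zeta)=t^2L(\zeta)$ for $t>0$. At every $\zeta\ne0$, some player $i$ has a direction $v\in T_i$ with

$$v\cdot J\zeta>0>v\cdot\nabla L(\zeta).$$

So someone can always lower $L$ by a move in its own favor. A guide is a control Lyapunov function (Artstein, 1983).

By compactness of the unit sphere, the condition survives small changes of $J$, and $C^1$-small changes of $L$ on the sphere. The matrices that have a guide therefore form an open set. Also, a guide may be taken smooth away from 0, and its gradient is then Lipschitz.

**Lemma 6** *If the matrix $J$ of a regular equilibrium has a guide, then the equilibrium is learnable. Finitely many such equilibria can be stabilized by one myopic dynamics whose rest points are the Nash equilibria.*

**Proof.** Use Euclidean inner products and orthonormal coordinates. Near $z^*$ define the Lipschitz field

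$$f_i=|\nabla_iL|\,g_i-|g_i|\,\nabla_iL-\nu_i,$$

with $g_i$ evaluated at $z$ and $\nabla_iL$ at $\zeta$. The first two terms lie in $T_i$ and the third points toward the face, so $f$ does not point out of $\Theta$.

Put $\sigma_i=|\nabla_iL||g_i|-\nabla_iL\cdot g_i\ge0$. The vector $\nu_i$ is a linear function of the probabilities of the unused actions, and those actions are strictly worse. Hence $-\nu_i\cdot\nabla_iV_i\ge c|\nu_i|$ near $z^*$ for some $c>0$. It follows that

$$f_i\cdot\nabla_iV_i\ge|g_i|\sigma_i+c|\nu_i|,\qquad \frac{d}{dt}\big(L+|\nu|^2\big)=-\sum_i|\nabla_iL|\sigma_i-2|\nu|^2 .$$

If $g$ is replaced by $J\zeta$, the guide property and homogeneity give $\sum_i\sigma_i\ge c'|\zeta|^2$ for some $c'>0$. When $\nu=0$, restoring the true $g$ changes this sum by $O(|\zeta|^3)$. Moreover, $\sigma_i>0$ forces both $g_i$ and $\nabla_iL$ to be nonzero. So at every nearby $z\ne z^*$, the function $L+|\nu|^2$ strictly decreases and some player moves strictly uphill.

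Finally, use cutoff functions on disjoint neighborhoods to join these local fields to (1) with unit rates. The resulting convex combination is myopic, and at every non-equilibrium some player moves strictly uphill. □

### 5.2 Two Players Randomize

**Lemma 7** *A two-player matrix $J$ of index +1 that is not of potential type has a guide.*

**Proof.** By Lemma 5 we can use the coordinates of Section 4.2. Apply Lemma 3 to $F=\Sigma^2$, for which $\bar F=\frac18\sum_j\omega_j^2\rho_j^4$. Let $L=E+\delta\,\Gamma/E$, with $\delta>0$ small.

The derivative of $L$ along the row player's direction $PA\eta$ is $\Sigma+O(\delta\rho^2)$. Along the column player's direction $QB^\top\xi$ it is $-\Sigma+O(\delta\rho^2)$. The sum of the two is exactly $\delta(\Sigma^2-\bar F)/E$.

If both were nonnegative at a nonzero point, then $\Sigma=O(\delta\rho^2)$, which makes their sum negative for small $\delta$. So one of them is negative. That player's direction is nonzero, and hence strictly uphill. □

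### 5.3 Three Players Randomize

We start with the case in which each of them uses two actions. Here $\det J$ is the sum of the two products $J_{31}J_{12}J_{23}$ and $J_{21}J_{32}J_{13}$.

**Lemma 8** *Let $d_1=d_2=d_3=1$ and $\det(-J)>0$. If the two products are different, then $J$ has a guide.*

**Proof.** The products are different and have a negative sum. So one has strictly larger absolute value, and that one is negative. Relabel the players so that it is $\prod_iJ_{i-1,i}$, with indices modulo 3.

Having a guide is unaffected by reversing a coordinate, or by multiplying a row or column by a positive number. Reversals make every $J_{i-1,i}$ negative. The three ratios $|J_{i+1,i}/J_{i-1,i}|$ have product less than 1, so row scalings make each less than 1. After column scalings,

$$J_{i-1,i}=-1,\qquad |J_{i+1,i}|<1 .$$

Write $g=J\zeta$, and define linear coordinates $h$ by $g_i=h_i+\varepsilon h_{i-1}$. Then $\partial h_j/\partial\zeta_i=J_{ji}+O(\varepsilon)$. Fix $\varepsilon>0$ so small that, for every $i$,

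$$-\frac{\partial h_{i-1}}{\partial\zeta_i}>\sum_{j\ne i-1}\Big|\frac{\partial h_j}{\partial\zeta_i}\Big|.\tag{7}$$

For every $h\ne0$ there is an $i$ with $h_{i-1}\ne0$ and $h_{i-1}h_i\ge0$. Indeed, if some entry is zero, take a zero entry that follows a nonzero one. If none is zero, two of the three entries have the same sign. For this $i$ we have $h_{i-1}g_i>0$.

By compactness, $\max_ih_{i-1}g_i$ has a positive minimum on the set $\|h\|_\infty=1$. On that set we can therefore choose $i$ with $h_{i-1}g_i>0$ and $|h_{i-1}|\ge c$, for a fixed $c>0$.

Let $L=\|h\|_p^2$ with $p>1$. Then $\partial L/\partial\zeta_i$ is a positive multiple of

$$\sum_j\operatorname{sgn}(h_j)\,|h_j|^{p-1}\,\frac{\partial h_j}{\partial\zeta_i}.$$

For $p$ close to 1, the number $c^{p-1}$ is close to 1, so by (7) the term $j=i-1$ dominates. Its sign is opposite to that of $h_{i-1}$, and hence to that of $g_i$. So player $i$ lowers $L$ by moving uphill. □

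The induction removes one or two coordinates at a time. It adapts the nested-minor argument of Fisher and Fuller (1958).

**Lemma 9** *For any $d_1,d_2,d_3\ge0$, almost every matrix $J$ with zero diagonal blocks and $\det(-J)>0$ has a guide.*

**Proof.** We use induction on $d_1+d_2+d_3$, and we may assume that $\det J$ is not identically zero. Dimension zero is trivial. Lemma 7 covers the other cases in which some $d_i=0$, and Lemma 8 covers $(1,1,1)$. So assume $d_1\ge d_2,d_3\ge1$ and $d_1\ge2$. Let $H=(J^{-1})_{11}$.

*For almost every $J$, the block $H$ is not symmetric.* Its entries are rational functions of $J$, so otherwise it would be symmetric for every invertible $J$. Multiplying the first block row of $J$ by an invertible $X$ replaces $H$ by $HX^{-1}$. Since $d_1\ge2$, symmetry for all $X$ forces $H=0$.

Differentiate the identity $H=0$ with respect to $J_{23}$. This gives $(J^{-1})_{12}\,Y\,(J^{-1})_{31}=0$ for every $Y$, so one of these two blocks vanishes identically. Suppose it is $(J^{-1})_{31}$. By the cofactor formula, $\det J$ does not depend on $J_{13}$. By transposition, it does not depend on $J_{31}$ either.

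But setting both blocks to zero leaves $d_1+d_3$ rows supported on only $d_2$ columns, which makes $J$ singular. So $\det J$ is identically zero, a contradiction. The other block is handled in the same way, using $d_1+d_2>d_3$.

*Choosing coordinates to remove.* A change of basis in $T_1$ acts on $H$ by congruence. If $v^\top Hv<0$ for some $v$, choose a basis in which the last diagonal entry of $H$ is negative.

Otherwise the symmetric part of $H$ is positive semidefinite. Choose a basis in which the last $2\times2$ principal block is not symmetric. Its determinant is the determinant of its symmetric part plus a nonzero square, so it is positive.

In either case the suitable bases form a nonempty open set. Let $Z$ denote these last one or two coordinates and $W$ all the others. The block $(J^{-1})_{ZZ}$ is invertible, so $J_{WW}$ is invertible too, and

$$S=J_{ZZ}-J_{ZW}J_{WW}^{-1}J_{WZ}=\big((J^{-1})_{ZZ}\big)^{-1}.$$

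Thus $S$ is either a negative number or a nonsymmetric $2\times2$ matrix of positive determinant. Since $\det(-J)=\det(-J_{WW})\det(-S)$, we have $\det(-J_{WW})>0$.

For each fixed basis and each size of $Z$, the map $J\mapsto J_{WW}$ is linear and onto the smaller matrices with zero diagonal blocks. By Fubini's theorem, for almost every $J$, almost every basis puts $J_{WW}$ outside the null set of the induction hypothesis. We can therefore choose a suitable basis for which $J_{WW}$ has a guide $L_W$.

*Restoring the coordinates.* If $S$ is a number, let $R=1$. Otherwise let

$$R=\begin{bmatrix}1&\tau\\-\tau&1\end{bmatrix},$$

with $\tau$ chosen so that $\operatorname{tr}(RS)=\operatorname{tr}S+\tau(S_{21}-S_{12})<0$. Here $\det(RS)>0$ as well. In both cases the eigenvalues of $RS$ have negative real parts. So there is a positive definite quadratic form $L_Z$ that strictly decreases along $\dot\zeta_Z=RS\zeta_Z$.

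Put $u=\zeta_W+J_{WW}^{-1}J_{WZ}\zeta_Z$ and

$$L(\zeta)=L_W(u)+L_Z(\zeta_Z).$$

We have $(J\zeta)_W=J_{WW}u$ and $(J\zeta)_Z=J_{ZW}u+S\zeta_Z$.

If $u\neq0$, the direction supplied by $L_W$ at $u$ is uphill and lowers $L$. If $u=0$ and $\zeta_Z\ne0$, let player 1 move its $Z$ coordinates in the direction $v=RS\zeta_Z$. Then $v\cdot J\zeta=|S\zeta_Z|^2>0$. Since $\nabla L_W(0)=0$, this direction also lowers $L$. So $L$ is a guide. □

We still have to pass from almost every matrix to almost every game.

**Lemma 10** *Fix a face and a null set of matrices with zero diagonal blocks. The games that have an equilibrium with this face, and with $J$ in this set, form a null set.*

**Proof.** Expand the multi-affine payoffs in coordinates centered at a point $z^*$ in the relative interior of the face. If $z^*$ is an equilibrium, the $\dim T$ coefficients that make up $g(z^*)$ vanish. The remaining coefficients include the free entries of $J$. Together with the $\dim T$ coordinates of $z^*$, they determine the game by a polynomial map between spaces of equal dimension. Such a map sends null sets to null sets. □

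There are finitely many faces, and players who do not randomize contribute nothing to $T$. So Theorem 1 and Lemmas 6, 9 and 10 prove Theorem 3(a).

### 5.4 Four Players Randomize

Mixed equilibria are known to be unstable in games with strategic complements (Echenique & Edlin, 2004). With four players, such an equilibrium can have index +1 when everyone has only two actions.

**Lemma 11** *Part (b) of Theorem 3 holds.*

**Proof.** Give each player two actions, and represent its strategy by $z_i\in[-1,1]$. Let $V_i=z_i\sum_jJ_{ij}z_j$, where

$$J=\begin{bmatrix}0&1&\frac14&\frac14\\[2pt]1&0&\frac14&\frac14\\[2pt]\frac14&\frac14&0&1\\[2pt]\frac14&\frac14&1&0\end{bmatrix}.$$

The eigenvalues are $\frac32,\frac12,-1,-1$, so the origin is a regular equilibrium of index +1.

Every nearby game has a nearby regular equilibrium $z^*$ of index +1. In such a game, each $\partial V_i/\partial z_i$ is still strictly increasing in the other three coordinates. So all four gradients are positive wherever $z_j>z_j^*$ for every $j$. In that region a myopic dynamics cannot decrease any coordinate. A trajectory starting there never converges to $z^*$. □

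This completes the proof of Theorem 3.

## 6. Discussion

### 6.1 Why Must the Rate Vary?

Consider a completely mixed regular equilibrium of a two-player game and any myopic dynamics. For $t>0$ we have $f_r(\xi,t\eta)\cdot A\eta\ge0$. Letting $t\to0$ for every $\eta$ shows that $f_r(\xi,0)=0$. Likewise $f_c(0,\eta)=0$. So if $f$ is differentiable at the equilibrium, its Jacobian has trace zero. With constant rates, (2) is linear and preserves volume, and no inner products can give convergence.

A variable rate alone can also fail. Take Shapley's (1964) $3\times3$ game, whose payoff matrices are the identity and a cyclic permutation. In orthonormal coordinates, $A=I$ and $B$ is a rotation by $120^\circ$. With Euclidean inner products $M$ has nonreal eigenvalues, so no learning rates stabilize the equilibrium.

Now take $P=\operatorname{diag}(1,0.01)$ and $Q=I$. Then $M$ has trace $-0.505$ and determinant $0.01$. Its eigenvalues are negative and $\omega_1>4\omega_2$. With this one change of parameterization, WoLF makes Shapley's equilibrium asymptotically stable.

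### 6.2 What Must the Players Know?

The inner products in Lemma 5 depend on both payoff matrices. Because they form an open set, they can also be found by chance. Suppose each player independently draws an inner product and an initial strategy from distributions of full support. Each then runs WoLF with the average reference, started at its initial strategy. This rule does not depend on the game. By Corollary 1, in almost every two-player game it converges to each equilibrium of index +1 with positive probability, and there is at least one such equilibrium.

We claim no lower bound on this probability and no global convergence. The three-player dynamics of Section 5 ask more of the players. They are built from the whole game, and they vary the direction of a step as well as its size.

### 6.3 Stochastic Games

Consider a finite two-player discounted stochastic game in stationary strategies, with every state given positive initial probability. Each player's strategy space is a product of simplices, and the values $V_i$ are smooth. Define the face, $J$, regularity and learnability as before, comparing actions within each state by their action values.

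Against the opponent's equilibrium strategy, a player's value is constant on its own part of the face. So the diagonal blocks of $J$ again vanish. The local arguments for Theorem 1 and Lemmas 1, 5, 6 and 7 use only these properties, which gives the following.

**Corollary 4** *In such a stochastic game, a regular stationary equilibrium that is not of potential type is learnable if and only if it has index +1.*

## 7. Conclusion

We have asked which equilibria can be locally stabilized when no player moves against its own gradient. In almost every game with two or three players, they are exactly the equilibria of index +1. With four players the index is no longer enough. For almost every two-player game, gradient ascent with suitable fixed inner products and a smooth WoLF rate stabilizes each learnable equilibrium. It remains open to characterize learnability when four or more players randomize.
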